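# Stochastic Newton methods and the price of an unknown Hessian

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, how many noisy function evaluations are needed to minimize a self-concordant function of $N$ variables whose Hessian is unknown. Suppose that the initial optimality gap is bounded, the initial Hessian lies between $I/\kappa$ and $I$, and the noise has level $\sigma\ge N^{-1/2}$ with variance growing at most quadratically. Then accuracy $\epsilon$ costs**

$$\Theta\Big(\sigma^2\Big[N^2\epsilon^{-3/2}+N^3\log\Big(1+\frac{\kappa}{N\epsilon^{3/2}}\Big)\Big]\Big)$$

**evaluations. This is attained by a three-evaluation Newton scheme that feeds its Hessian estimate back into the perturbations. The lower bound holds for all adaptive randomized algorithms. On ill-conditioned problems, it shows that finding one good point is as hard as estimating the entire Hessian.**

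***Index Terms*—Stochastic optimization, random directions stochastic approximation (RDSA), Hessian estimation, self-concordance, minimax complexity.**

## I. Introduction

Our subject is the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^N, \tag{1}$$

when a simulator supplies only noisy values of $f$. Stochastic Newton methods spend part of their simulation budget on estimating the Hessian. Spall's scheme [2] uses four evaluations per iteration, and the RDSA scheme of [4] uses three. Building on [3], Reddy, Prashanth and Bhatnagar [1] add feedback and weighting to the three-evaluation estimate and prove its consistency.

These results do not say when the Hessian is worth estimating, or how cheaply this can be done. Asymptotic comparisons give little guidance, because iterate averaging can imitate a Newton gain without any Hessian estimate [5].

For three-times differentiable objectives, the optimal dependence on the accuracy is $\epsilon^{-3/2}$ [6]. With the curvature constants held fixed, the optimal dimension factor is $N^2$ [7]–[9], but the upper bound of [7] grows polynomially with the condition number. The papers [10]–[12] use the Hessian to design the sampling and identify the leading error term for large budgets. For convex Lipschitz objectives, and up to logarithms, $N^3\epsilon^{-2}$ evaluations suffice [13] and $N^{5/2}\epsilon^{-2}$ are necessary [14].

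We determine the joint dependence on dimension, conditioning, noise and accuracy in the affine-invariant setting of Newton's method. Put

$$\mathcal C=\sigma^2\Big[N^2\epsilon^{-3/2}+N^3\log\Big(1+\frac{\kappa}{N\epsilon^{3/2}}\Big)\Big]. \tag{2}$$

Under the assumptions of Section III, we prove that

(i) a second-order RDSA scheme with Hessian-shaped perturbations uses $O(\mathcal C)$ evaluations; and

(ii) every algorithm needs $\Omega(\mathcal C)$ evaluations.

No logarithmic factors are hidden. Table I shows the three regimes.

**TABLE I: When to estimate the Hessian.**

| Regime | Order of $\mathcal C/\sigma^2$ | An optimal strategy |
|---|---|---|
| $\kappa\le N\epsilon^{3/2}$ | $\kappa N^2\epsilon^{-3/2}$ | No Hessian estimate |
| $1\le N\epsilon^{3/2}<\kappa$ | $N^3\log(1+\kappa/(N\epsilon^{3/2}))$ | Partial preconditioning |
| $N\epsilon^{3/2}<1$ | $N^3\log\kappa+N^2\epsilon^{-3/2}$ | Full preconditioning |

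Item (ii) is the main contribution. Its hard objectives have a narrow valley around the graph of a random matrix, an idea due to [14]. Inside the valley we place a local perturbation of the kind used in [6]. The new ingredient is a sequential counterpart of the van Trees inequality [18]. Using Hardy's inequality, we show that one evaluation can enlarge the determinant of the posterior Fisher information only by a factor $1+O(\sigma^{-2}N^{-2})$, in an averaged sense, however much has already been learned.

For Gaussian noise of constant variance, (2) remains optimal among methods that sample within a fixed sublevel set. Without that restriction we obtain only a weaker lower bound for this noise (Section V).

Throughout, $c,C>0$ denote absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and put $\|h\|_B^2=h^\top Bh$.

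## II. Second-order RDSA with shaped perturbations (N-RDSA-3-SP)

The algorithm starts at the origin. It first builds a matrix $W$ such that $WW^\top$ approximates $\nabla^2f(0)^{-1}$. It then uses $W$ in both the perturbations and the parameter update.

> **Algorithm 1: N-RDSA-3-SP**
>
> **Input:** $N,\sigma,\kappa,\epsilon$. Set $W=I$ and $x=0$.
>
> **Hessian phase.** Repeat $J$ times: compute $\overline H$ from (4), and replace $W$ by $W(\overline H+I/4)^{-1/2}$.
>
> **Newton phase.** For $j=0,1,\dots$, while $\epsilon_j:=2^{1-j}>c\epsilon$:
>
> 1. Choose $a,k$ by (5), and set $x_k=s_k=x$.
> 2. For $n=k,\dots,8k-1$, set
> $$x_{n+1}=\frac{nx_n+s_n}{n+1},\qquad s_{n+1}=s_n-aW\widehat g(x_{n+1}).$$
> 3. Set $x=x_{8k}$.
>
> **Return** $x$.

A run counts as a failure if it queries outside the domain of $f$, or if $\overline H+I/4$ is not positive definite.

*a) **Function evaluations**:* At a point $x$, draw $d$ uniformly from the unit sphere. Let $y^\pm$ and $y$ be evaluations at $x\pm\delta Wd$ and $x$.

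*b) **Gradient estimate**:* We use

$$\widehat g(x)=\frac{N}{2\delta}(y^+-y^-)\,d. \tag{3}$$

*c) **Hessian estimate**:* Take $x=0$ and $\delta=\delta_0:=1/150$, and define

$$D=\frac{y^++y^--2y}{\delta_0^2},\qquad M(d)=\frac{N(N+2)}2\Big(dd^\top-\frac IN\Big).$$

First compute $\widehat\mu$, the median of $\lceil CN\rceil$ averages, each of $\lceil C(1+\sigma^2)\rceil$ samples of $D$. Then, from $T=\lceil C\sigma^2N^3\rceil$ fresh samples, form

$$\overline H=\widehat\mu I+\frac1T\sum_{i=1}^T[D_i-\widehat\mu]_B\,M(d_i). \tag{4}$$

Here $[\cdot]_B$ clips to $[-B,B]$, with $B=C\sigma^2N$.

*d) **Feedback term**:* The subtracted term $\widehat\mu M(d_i)$ has mean zero, like the feedback terms in [1], [3]. It lowers the second moment of the scalar factor in (4) from order $\sigma^2+1$ to order $\sigma^2+1/N$.

*e) **Step-sizes**:* Let $J\ge0$ be the least integer with $\kappa2^{-J}\le\max(1,N\epsilon^{3/2})$, and let $\lambda=2+\kappa2^{-J}$. In the Newton phase,

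$$\delta=c\epsilon^{1/4},\qquad \nu=\frac{C\sigma^2N^2}{\delta^2},\qquad a=\frac{\epsilon_j}{7\nu},\qquad k=\Big\lceil\frac{C\lambda}a\Big\rceil. \tag{5}$$

**Remark 1.** Sampling from an ellipsoid adapted to curvature is an established idea [11], [13], [15], [16]. Evaluating gradients at a running average is the anytime online-to-batch conversion of [17]. Here it keeps the iterates inside a sublevel set that the algorithm does not know.

## III. Convergence analysis for N-RDSA-3-SP

Write $H=\nabla^2f(0)$ and $\|h\|_x=\|h\|_{\nabla^2f(x)}$. The assumptions are as follows.

- **(C1)** The function $f$ is $C^3$ on an open convex set containing $0$, has positive definite Hessian, and tends to $+\infty$ at the boundary, if there is one. It is self-concordant: $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$. It attains its minimum $f^*$ at $x^*$, and $f(0)-f^*\le1$.
- **(C2)** $\kappa^{-1}I\preceq H\preceq I$.
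- **(C3)** An evaluation at $x$ returns $f(x)+\xi$, or $+\infty$ outside the domain. Given the past and the query, $\xi$ has mean zero and variance at most $\sigma^2(1+x^\top Hx)$.
- **(C4)** $N\ge N_0$, $0<\epsilon\le\epsilon_0$, $\sigma\ge N^{-1/2}$ and $1\le\kappa\le\exp(e^N)$, where $N_0,\epsilon_0$ are absolute constants.

Assumption (C3) is the affine-invariant form of the usual quadratic growth condition. For comparison, the test noise in [1] has variance $\sigma^2(1+|x|^2)$.

We use the following standard facts [19]. If $r=\|h\|_x<1$, then $x+h$ is in the domain and

$$(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-r)^{-2}\nabla^2f(x). \tag{6}$$

For $r\le1/2$, we have $f(x+h)\le f(x)+\nabla f(x)^\top h+r^2$. If the Newton decrement $\|\nabla f(x)\|_{\nabla^2f(x)^{-1}}$ is at most $1/4$, then $\|x-x^*\|_x\le1/3$.

In the next two lemmas, $G=W^\top HW\preceq I$. For $|w|\le1$, put

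$$\mu(w)=\frac{f(\delta_0Ww)+f(-\delta_0Ww)-2f(0)}{\delta_0^2},\qquad \bar\mu=\mathbb E\mu(d).$$

**Lemma 1. (Bias of the H<span></span>essian estimate)** *The function $\mu$ is $3$-Lipschitz, and $\|\bar\mu I+\mathbb E[\mu(d)M(d)]-G\|\le1/16$.*

*Proof.* By (6), $\|\frac12\nabla^2\mu(w)-G\|\le3\delta_0$. Since $\mu(0)=0$ and $\nabla\mu(0)=0$, the Lipschitz bound follows, as does $|\bar\mu-\operatorname{tr}G/N|\le3\delta_0$.

Let $w$ be uniform in the unit ball. Two integrations by parts give

$$N\,\mathbb E[\mu(d)dd^\top]=\mathbb E[\mu(w)]I+\mathbb E[w\nabla\mu(w)^\top]=\mathbb E[\mu(w)]I+\tfrac12\mathbb E[(1-|w|^2)\nabla^2\mu(w)].$$

Now $\mathbb E(1-|w|^2)=2/(N+2)$. Hence $\mathbb E[\mu(d)M(d)]$ is the traceless part of a weighted average of $\frac12\nabla^2\mu$. It is therefore within $6\delta_0$ of the traceless part of $G$. The total error is at most $9\delta_0<1/16$. □

**Lemma 2. (Accuracy of one round)** *The estimate (4) uses $O(\sigma^2N^3)$ evaluations. With conditional probability at least $1-2e^{-3N}$, it satisfies $\|\overline H-G\|\le1/4$.*

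*Proof.* Concentration on the sphere gives $\mathbb E(\mu(d)-\bar\mu)^4\le C/N^2\le C\sigma^4$. Thus $D$ has conditional mean $\bar\mu$ and conditional variance at most $C\sigma^2$. By Chebyshev's inequality for each average and Azuma's inequality for the median,

$$|\widehat\mu-\bar\mu|\le\min(\sigma,1/16)$$

except with probability $e^{-3N}$. Condition on an outcome for which this holds.

Put $X=D-\widehat\mu$. Then

$$\mathbb E[X^2\mid d,\text{past}]\le\rho(d):=C\sigma^2+C(\mu(d)-\bar\mu)^2,\qquad \mathbb E\rho(d)^2\le C\sigma^4.$$

Fix a unit vector $e$, and let $M_e=e^\top M(d)e$. The moment bounds for a coordinate on the sphere give $(\mathbb E|M_e|^p)^{1/p}\le CpN$. By Cauchy–Schwarz,

$$\mathbb E[|M_e|^p\rho(d)]\le p!\,(CN)^p\sigma^2\qquad(p=1,2,\dots). \tag{7}$$

Since $|X-[X]_B|\le X^2/B$, clipping changes the conditional mean of $XM(d)$ by at most $CN\sigma^2/B\le1/16$ in operator norm. For $p\ge2$, (7) also gives

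$$\mathbb E\big[|M_e[X]_B|^p\mid\text{past}\big]\le p!\,(CN)^p\sigma^2B^{p-2}\le p!\,(C\sigma^2N^2)^{p-1}.$$

Apply Bernstein's inequality for martingales. The average of the $T$ conditionally centered terms $M_e[X]_B$ exceeds $1/32$ in absolute value with probability at most $2\exp(-cT/(\sigma^2N^2))$.

A union bound over a $1/4$-net of at most $9^N$ unit vectors bounds the matrix fluctuation by $1/16$, except with probability $e^{-3N}$. Together with Lemma 1, the error in $\widehat\mu$ and the clipping bias, this gives a total error of at most $1/4$. □

**Lemma 3. (Newton phase)** *Suppose $\lambda^{-1}I\preceq W^\top HW\preceq I$. The Newton phase uses $O(\lambda\sigma^2N^2\epsilon^{-3/2})$ evaluations. With probability at least $4/5$, its output satisfies $f(x)-f^*\le\epsilon$ and all its queries lie in $\mathcal L=\{f\le f^*+102\}$.*

*Proof.* After a linear change of variables, we may assume $W=I$ and $\lambda^{-1}I\preceq H\preceq I$.

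**Step 1: Regularity on $\mathcal L$.** If the Newton decrement exceeds $1/4$, a step of local length $1/8$ in the Newton direction lowers $f$ by at least $1/64$. Every point of $\mathcal L$, including $0$, is therefore joined to $x^*$ by a bounded number of steps of local length at most $1/3$. By (6), throughout $\mathcal L$,

$$cH\preceq\nabla^2f(x)\preceq CH,\quad \|x\|_H\le C,\quad \|\nabla f(x)\|_{H^{-1}}\le C,\quad |D^3f(x)[h,h,h]|\le C\|h\|_H^3.$$

**Step 2: An auxiliary objective.** Let $\tilde f$ be the supremum of the tangent planes of $f$ at points of $\mathcal L$. It is convex and $C$-Lipschitz, equals $f$ on $\mathcal L$, and exceeds $f^*+102$ elsewhere. We analyze the run in which queries outside $\mathcal L$ return $\tilde f$ exactly. It agrees with the actual run until such a query occurs.

Let $F(x)=\mathbb E\tilde f(x+\delta w)$, with $w$ uniform in the unit ball. Let $x_\delta$ minimize $F$, and put $V=F-F(x_\delta)$. The constant in $\delta$ is chosen so that $\tilde f$ changes by at most $1$ over distance $\delta$. Then $\tilde f\le F\le\tilde f+1$, so $V(0)\le2$ and $V(x^*)\le1$.

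If $V(x)\le100$, the ball of radius $\delta$ about $x$ lies in $\mathcal L$, so $\nabla^2F(x)\succeq cH$. Taylor expansion and symmetry give $\|\nabla F(x^*)\|_{H^{-1}}\le C\delta^2$, whence $\|x_\delta-x^*\|_H\le C\delta^2$. Consequently,

$$V(x)\le100\quad\Longrightarrow\quad |x-x_\delta|^2\le C\lambda V(x),\qquad f(x)-f^*\le C(V(x)+\delta^4). \tag{8}$$

By the divergence theorem, (3) is unbiased for $\nabla F$. The function $d\mapsto(\tilde f(x+\delta d)-\tilde f(x-\delta d))/(2\delta)$ is odd and $C$-Lipschitz. As in [20], its second moment is therefore at most $C/N$. Hence $\mathbb E|\widehat g|^2\le CN+C\sigma^2N^2/\delta^2\le\nu$.

**Step 3: One epoch.** Convexity and the update for $x_{n+1}$ give

$$(n+1)V(x_{n+1})\le nV(x_n)+\nabla F(x_{n+1})^\top(s_n-x_\delta).$$

Expanding $|s_{n+1}-x_\delta|^2$ shows that

$$U_n=nV(x_n)+\frac{|s_n-x_\delta|^2}{2a}+\frac{(8k-n)a\nu}2$$

is a nonnegative supermartingale. If $V(x_k)\le100$, then (5) and (8) give $U_k\le k(2V(x_k)+\epsilon_j/2)$. Conditionally on the start of the epoch, we obtain

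$$\mathbb EV(x_{8k})\le\frac{V(x_k)}4+\frac{\epsilon_j}{16},\qquad \mathbb P\Big(\max_nV(x_n)>100\Big)\le\frac{2V(x_k)+\epsilon_j/2}{100}.$$

**Step 4: All epochs.** Let $V_j$ be the value of $V$ at the start of epoch $j$, replaced by zero if an iterate has already had $V>100$. By induction, $\mathbb EV_j\le\epsilon_j$. The probability that any iterate has $V>100$ is thus at most $\sum_j2.5\epsilon_j/100=1/10$.

By (8) and Markov's inequality, the remaining failure probability is at most $1/10$. Epoch $j$ costs $14k=O(\lambda\nu/\epsilon_j)$ evaluations, and these costs sum to the stated bound. □

**Theorem 4. (Upper bound)** *Under (C1)–(C4), Algorithm 1 uses at most $C\mathcal C$ evaluations. With probability at least $2/3$, it returns a point with $f(x)-f^*\le\epsilon$ and queries only points of $\mathcal L$.*

*Proof.* Suppose a round starts with $\ell^{-1}I\preceq G\preceq I$. On the event in Lemma 2,

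$$G\preceq\overline H+I/4\preceq G+I/2\preceq(1+\ell/2)G.$$

The update therefore replaces $\ell$ by $1+\ell/2$. After $J$ successful rounds, $\ell\le2+\kappa2^{-J}=\lambda$.

By (C4), the probability that some round fails is at most $1/10$. The queries of successful rounds lie in $\mathcal L$, since $\mu\le3$ and $f(0)-f^*\le1$. Lemma 3 now gives the assertion about the output.

The cost is $O(\sigma^2[JN^3+\lambda N^2\epsilon^{-3/2}])$. Put $r=\kappa/(N\epsilon^{3/2})$. If $r\le1$, then $J=0$ and the cost is $O(\sigma^2N^3r)=O(\mathcal C)$. If $r>1$, then $J\le C\log(1+r)$ and $\lambda\le3+N\epsilon^{3/2}$, which again gives $O(\mathcal C)$. □

## IV. A lower bound for all algorithms

An algorithm may now choose each query, and its output, as any measurable function of the past and an independent random seed.

Let $n=\lfloor N/2\rfloor$ and $m=N-n$, and write $x=(u,v)\in\mathbb R^n\times\mathbb R^m$. The objective will depend on two independent hidden parameters:

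- a matrix $A\in\mathbb R^{m\times n}$ with independent $\mathcal N(0,1/n)$ entries;
- a vector $\theta\in\mathbb R^n$ with independent coordinates of density $\sqrt n\cos^2(\pi\sqrt n\,t/2)$ on $|t|\le n^{-1/2}$.

Thus $|\theta|\le1$. The prior score $T_*$ of $\theta$, meaning the gradient of its log density, satisfies $\mathbb E|T_*|^2=\pi^2n^2$.

**Lemma 5. (Hardy's inequality)** *Let $\omega$ have a $C^1$ density with square-integrable score $S$. Let $z=z_0+L\omega\in\mathbb R^r$, where $r\ge3$, and let $E$ be a linear map with $LE=\tau I_r$, $\tau\ne0$. Then*

$$\mathbb E|E^\top S|^2\ge\tau^2(r-2)^2\,\mathbb E|z|^{-2}.$$

*Proof.* For $\eta>0$, put $\psi(z)=z/(|z|^2+\eta)$ and $h_\eta=\mathbb E(|z|^2+\eta)^{-1}$. Then $\mathbb E\operatorname{div}\psi\ge(r-2)h_\eta$ and $\mathbb E|\psi|^2\le h_\eta$. Integration by parts gives

$$\mathbb E[\psi(z)^\top E^\top S]=-\tau\,\mathbb E\operatorname{div}\psi(z).$$

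Apply Cauchy–Schwarz and let $\eta\downarrow0$. □

We consider experiments in which the density $q$ of an observation at $(u,v)$ depends on $(A,\theta)$ only through

$$z=v-Au,\qquad \zeta=\theta^\top u.$$

Each observation will be Gaussian, with smooth mean and smooth positive variance, possibly replaced by a fixed value with a probability independent of $(A,\theta)$. The posterior densities are then $C^1$. For each fixed query, the observation scores will have mean zero and bounded second moments.

**Lemma 6. (Growth of information)** *Let $\widehat\theta$ be computed from $Q$ adaptive observations. Then $\mathbb P(|\widehat\theta-\theta|\le1/60)\le1/5$ in each of the following cases.*

*(i) For some $a,b>0$, every query and every parameter value satisfy*

$$\mathbb E|\nabla_z\log q|^2\le a\big(|z|^{-2}+|u|^{-2}\big),\qquad \mathbb E(\partial_\zeta\log q)^2\le b|z|^{-2}, \tag{9}$$

*and $Q\le cN^3a^{-1}\log(1+a/(bN))$.*

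*(ii) The matrix $A$ is fixed, $\mathbb E|\nabla_\theta\log q|^2\le b$ always, and $Q\le n^2/b$.*

*Proof.* Let $\mathbb E_t$ denote expectation given the seed and the first $t$ observations. Let $T_t$ be the gradient in $\theta$ of their log likelihood, and put $\mathcal K_t=\mathbb E_t[T_tT_t^\top]$.

For (i), replace $a$ by $\max(a,20^4bm)$. This preserves (9) and, after adjusting $c$, the hypothesis on $Q$. We may therefore assume

$$\Gamma:=\frac a{bm}\ge20^4,\qquad Q\le\frac{n(m-2)^2}{12a}\log\Gamma. \tag{10}$$

**Step 1: The gain from one query.** Let $S_t\in\mathbb R^{m\times n}$ be the gradient in $A$ of the log posterior density. Define

$$\mathcal M_t=mnI+\mathbb E_t[S_t^\top S_t]+\frac ab\,\mathcal K_t.$$

Since $S_0=-nA$, we have $\mathcal M_0=2mnI$.

Let $(u,v)$ be the next query. If $u=0$, it carries no information, so assume $u\ne0$. Then

$$S_{t+1}=S_t-(\nabla_z\log q)u^\top,\qquad T_{t+1}=T_t+(\partial_\zeta\log q)u.$$

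Both increments have mean zero given the past and the parameters. Writing $h=\mathbb E_t|v-Au|^{-2}$, we obtain from (9)

$$\mathbb E_t\mathcal M_{t+1}\preceq\mathcal M_t+a(2h+|u|^{-2})\,uu^\top. \tag{11}$$

**Step 2: The information needed to make that query.** Fix $e\in\mathbb R^n$ with $u^\top e\ne0$. Apply Lemma 5 to the posterior law, with $z=v-Au$ and $E\xi=(\xi e^\top,0)$. Here $\tau=-u^\top e$, so

$$\mathbb E_t|S_te|^2\ge(m-2)^2h\,(u^\top e)^2.$$

Thus $\mathcal M_t\succeq(m-2)^2h\,uu^\top$. Also $\mathcal M_t\succeq mnI\succeq(m-2)^2I$. It follows that

$$(2h+|u|^{-2})\,u^\top\mathcal M_t^{-1}u\le\frac3{(m-2)^2}. \tag{12}$$

In words, a query can be informative only if it is likely to lie near the valley, and placing it there requires information already acquired.

**Step 3: The determinant.** The function $\det(\cdot)^{1/n}$ is concave on positive definite matrices. By (11), (12) and the formula for a rank-one update,

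$$\mathbb E_t\det(\mathcal M_{t+1})^{1/n}\le\det(\mathcal M_t)^{1/n}\Big(1+\frac{3a}{(m-2)^2}\Big)^{1/n}.$$

Hence (10) gives $\mathbb E\det(\mathcal M_Q)^{1/n}\le2mn\,\Gamma^{1/4}$.

Let $P$ project onto the eigenspaces of $\mathcal K_Q$ with eigenvalue at most $n$, and let $\mathcal G=\{\operatorname{rank}P\ge n/2\}$. Outside $\mathcal G$,

$$\det(\mathcal M_Q)^{1/n}\ge\det\Big(mnI+\frac ab\mathcal K_Q\Big)^{1/n}\ge mn\,\Gamma^{1/2}.$$

Markov's inequality and the definition of $P$ now yield

$$\mathbb P(\mathcal G^c)\le1/10,\qquad \mathbb E|PT_Q|^2\le n^2. \tag{13}$$

In case (ii), take $P=I$. Then (13) holds because $\mathbb E|T_Q|^2\le Qb$.

**Step 4: Estimating $\theta$.** The posterior score in $\theta$ is $T_*+T_Q$. Conditionally on the observations and the seed, both $P$ and $\widehat\theta$ are fixed. Apply Lemma 5 to $P(\theta-\widehat\theta)$ in the range of $P$, and average. For $n\ge8$,

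$$\mathbb E\big[1_{\mathcal G}|\theta-\widehat\theta|^{-2}\big]\le\frac{\mathbb E|P(T_*+T_Q)|^2}{(n/2-2)^2}\le\frac{2(\pi^2+1)n^2}{(n/2-2)^2}\le352.$$

The required probability is at most $1/10+352/3600<1/5$. □

**Theorem 7. (Lower bound)** *Assume (C4). Suppose an algorithm uses at most $Q$ evaluations and, on every instance satisfying (C1)–(C3), returns a point with $f(x)-f^*\le\epsilon$ with probability at least $1/2$. Then $Q\ge c\,\mathcal C$.*

*Proof.* **Step 1: The objectives.** Define

$$\phi_0(w)=\sqrt{1+|w|^2}-1-\log\frac{1+\sqrt{1+|w|^2}}2.$$

This is the Legendre conjugate of $-\log(1-|p|^2)$, so it is self-concordant [19]. The function $\phi=4\phi_0$ satisfies

$$|\nabla\phi|\le4,\qquad \nabla^2\phi(0)=2I,\qquad |D^3\phi[h,h,h]|\le(D^2\phi[h,h])^{3/2}. \tag{14}$$

Fix a smooth cutoff $\chi$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. For $R\ge1$, put

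$$w=(w_1,w_2)=(u/R,\ v-Au),\qquad f(x)=\phi(w)-\alpha\,\theta^\top w_1\,\chi(w/\delta), \tag{15}$$

where $\alpha=c_1\delta^2$ and $\delta=C_1\epsilon^{1/4}$. We choose $c_1$ small, then $C_1$ large, then $\epsilon_0$ so that $\delta\le1/2$.

In the $w$ coordinates, the second and third derivatives of the perturbation are $O(c_1)$. On its support, $\nabla^2\phi\succeq cI$. The slack in (14) therefore makes $f$ self-concordant.

The minimizer solves $\nabla\phi(w^*)=(\alpha\theta,0)$. It has the form $w^*=(w_1^*,0)$, with $|w^*|\le C\alpha<\delta/2$. Moreover $f(0)-f^*\le C\alpha^2\le1$. Thus (C1) holds.

With probability at least $1-e^{-cN}$, we have $\|A\|\le3$. In that case $|x|/(4R)\le|w|\le4|x|$. Since $x^\top Hx=2|w|^2$, a fixed, known dilation of $x$ gives (C2) whenever $R^2\le\kappa/1024$. For the alternative choice $A=0$ and $R=1$, a dilation gives $H=I$.

**Step 2: Optimization reveals $\theta$.** By convexity, and strong convexity near $w^*$, an $\epsilon$-optimal output $(\widehat u,\widehat v)$ has $|\widehat w-w^*|\le C\sqrt\epsilon$. Set

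$$\widehat\theta=\alpha^{-1}\nabla_{w_1}\phi(\widehat u/R,0).$$

This estimate does not involve $A$, and $|\widehat\theta-\theta|\le C\sqrt\epsilon/\alpha\le1/60$. The assumed algorithm achieves this with probability greater than $1/5$. So $Q$ must exceed the thresholds in Lemma 6.

**Step 3: The noise.** Let $\varsigma=c\sigma$, let $Z$ be standard normal, and put

$$Y=f(x)+\min(\varsigma,1)\sqrt{1+|w|^2}\,Z.$$

If $\varsigma\le1$, return $Y$. Otherwise, return $\varsigma^2Y$ with probability $\varsigma^{-2}$, and $0$ with the remaining probability. Since $|f|\le C|w|$, (C3) holds.

A Gaussian with mean $g$ and standard deviation $s$ has Fisher information with trace $(|\nabla g|^2+2|\nabla s|^2)/s^2$. The random replacement by zero multiplies this by $\varsigma^{-2}$. From (15),

$$|\nabla_zf|\le C,\qquad |\partial_\zeta f|\le\frac{C\alpha}R1_{\{|z|\le\delta\}},\qquad |\nabla_\theta f|\le C\alpha\delta. \tag{16}$$

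Since $1+|w|^2\ge|z|^2$ and $1_{\{|z|\le\delta\}}\le\delta^2/|z|^2$, condition (9) holds with

$$a=\frac C{\sigma^2},\qquad b=\frac{C\epsilon^{3/2}}{\sigma^2R^2}. \tag{17}$$

**Step 4: Conclusion.** First take $A=0$ and $R=1$. By (16) and Lemma 6(ii),

$$Q\ge c\sigma^2N^2\epsilon^{-3/2}. \tag{18}$$

This proves the theorem for $\kappa<1024$, because $\log(1+r)\le r$. For larger $\kappa$, take $A$ random and $R^2=\kappa/1024$. Lemma 6(i) and (17) give

$$Q\ge c\sigma^2N^3\log\Big(1+\frac\kappa{N\epsilon^{3/2}}\Big).$$

Combining this with (18) completes the proof. □

**Corollary 8. (Optimal Hessian estimation)** *Assume (C1)–(C4) and $\kappa\ge N^2$. The minimax cost of finding, with probability $2/3$, a matrix $W$ with $I/3\preceq W^\top HW\preceq I$ is $\Theta(\sigma^2N^3\log\kappa)$.*

*Proof.* For the upper bound, run $\lceil\log_2\kappa\rceil$ rounds of the Hessian phase. For the lower bound, follow any such procedure by the Newton phase with $\lambda=3$ and $\epsilon=\epsilon_0$. This adds $O(\sigma^2N^2)$ evaluations and succeeds with probability at least $8/15$. Now apply Theorem 7. □

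For $\kappa\ge N^2$ and fixed $\epsilon$, optimization and Hessian estimation thus have the same order of cost. If $H$ is supplied, Lemma 3 reduces the cost of optimization to $O(\sigma^2N^2)$. The price of not knowing the Hessian is therefore a factor of order $N\log\kappa$.

## V. Noise of constant variance

The noise in Theorem 7 grows with the distance from the optimum. The next result uses only independent $\mathcal N(0,\sigma^2)$ noise.

**Theorem 9. (Gaussian noise)** *Assume (C4), and consider objectives satisfying (C1) and (C2). Require success with probability at least $2/3$.*

*(i) Fix $K\ge102$. If success also requires that all queries satisfy $f\le f^*+K$, then the minimax number of evaluations is $\Theta(\mathcal C)$, with constants depending only on $K$.*

*(ii) With no restriction on the queries, the minimax number is at least*

$$c\sigma^2\min\big\{\kappa N^2\epsilon^{-3/2},\ N^2\epsilon^{-3/2}+N^{5/2}\epsilon^{-3/4}\big\}.$$

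*Proof.* The proof of (18) applies unchanged to this noise.

(i) The upper bound is Theorem 4. For the lower bound, choose a smooth function $\Lambda$ that is the identity on $(-\infty,K]$ and constant on $[K+1,\infty)$. In (15), $f^*\le0$. Replacing evaluations of $f$ by evaluations of $\Lambda\circ f$ therefore leaves successful runs unchanged.

The function $\Lambda\circ f$ satisfies (16), and its gradient in $z$ vanishes unless $|z|\le C_K$. Thus (9) holds with (17), up to constants depending on $K$. The rest of the proof of Theorem 7 applies.

(ii) Put $R^2=\min\{\kappa/1024,\sqrt{N\epsilon^{3/2}}\}$. If $R<1$, then (18) suffices. Otherwise, use (15) with

$$\phi(w)=-4\log(1-|w_1|^2)+4\phi_0(w_2).$$

This function satisfies the last inequality in (14), and its Hessian at zero has eigenvalues $8$ and $2$. Steps 1 and 2 of Theorem 7 therefore remain valid.

The domain $\{|u|<R\}$ is independent of the hidden parameters, so queries outside it reveal nothing. Inside it, (16) holds and $1\le R^2/|u|^2$. Hence (9) holds with $a=CR^2/\sigma^2$ and with $b$ as in (17). Since $a/(bN)\le C$, Lemma 6(i) gives

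$$Q\ge cN^2/b\ge c\sigma^2R^2N^2\epsilon^{-3/2}.$$

Together with (18), this proves the claim. □

## VI. Conclusions

Formula (2) is the minimax cost of stochastic self-concordant minimization under (C1)–(C4). Hessian estimation begins to pay when $\kappa$ exceeds order $N\epsilon^{3/2}$. Beyond that threshold, the cost grows at a rate of order $\sigma^2N^3$ per doubling of the condition number. A three-evaluation scheme attains this rate, and no adaptive algorithm improves on it.

Three questions remain open:

- the sharp dependence on a large initial gap;
- the optimal cost for $\sigma<N^{-1/2}$;
- the optimal cost for constant-variance noise with unrestricted queries, where Theorems 4 and 9(ii) match when $\kappa\le\sqrt{N\epsilon^{3/2}}$ or $N\epsilon^{3/2}\log(2\kappa)\le1$, but leave a gap in general.
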